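# Approximation with an unbounded number of criteria under ideal-symmetric and related variable cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Approximate Pareto sets can grow exponentially with the number $m$ of criteria. This paper studies which domination structures avoid this growth when approximation is measured by the structure itself: every outcome, inflated by the factor $1+\varepsilon$, must be dominated by a selected outcome. The cones are assumed to contain the Pareto cone, to induce an asymmetric strict dominance, and to have weights whose deviation from a nominal weight is controlled by a fixed constant and a common set $B$. Neither transitivity nor continuity is required. For integer outcomes and fixed $\varepsilon$, the exponent $m$ can then be replaced by a multiple of a shattering dimension of $B$. Exponential dependence on this dimension, at a coarser scale, is necessary for every constant cone with bounded trade-offs. For Engau's ideal-symmetric cones and fixed $\varepsilon$, every problem with integer outcomes reduces to polynomially many Pareto approximation problems with $O(\varepsilon^{-2})$ criteria, and this order is optimal. Polynomial-time approximation schemes follow for shortest paths and spanning trees with $m$ part of the input. For the same cones, every compact outcome set is approximated by $2^{O(1/\varepsilon)}$ outcomes regardless of $m$, which is also optimal.

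**Keywords** Multicriteria optimization · Variable domination structures · Ideal-symmetric cones · Approximation schemes · Shattering dimension

## 1 Introduction

A preference model in multicriteria optimization should reduce the outcomes to a set that can be computed and presented to a decision maker. The Pareto model fails to do so when there are many criteria. For $m$ criteria with values in $[1,U]$, Papadimitriou and Yannakakis (2000) approximate all outcomes within the factor $1+\varepsilon$ by roughly $(\varepsilon^{-1}\log U)^{m-1}$ of them, and the exponential dependence on $m$ cannot be removed. The resulting theory of approximation schemes therefore treats $m$ as a constant (for a survey, see Herzel et al. 2021).

Further preference information can be expressed by the domination structures of Yu (1974). Engau (2008) derives a variable structure from the assumption that the dominated directions at an outcome form a convex cone that contains the Pareto cone and is symmetric about the line through the ideal point. He gives conditions to test an outcome for nondominance, makes them explicit for convex and concave bicriteria problems, and asks for results beyond these cases and for other collections of cones. Variable Bishop-Phelps cones have since become a standard class, for which scalarizations and optimality conditions are available (Eichfelder and Ha 2013; Eichfelder 2014).

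Approximation with respect to general constant cones is formalized by Vanderpooten et al. (2017). Herzel et al. (2023) analyze it for two criteria, and Nemesch et al. (2026) compute convex approximation sets for polyhedral cones. The closest results of polynomial size in $m$ concern portfolios, which contain a nearly optimal solution for each scalar objective in a class. Such portfolios exist for symmetric norms (Chakrabarty and Swamy 2019; Gupta et al. 2023), but not for the class of all weighted sums (Gupta et al. 2025). To the author's knowledge, it has not been determined which domination cones remove the exponential dependence on $m$, and no approximation scheme with unbounded $m$ is known for circular cones, whether constant or variable.

The objective of this paper is to address both questions. The approximating sets are called $\varepsilon$-covers. The first three results below concern integer outcomes, fixed $\varepsilon$, and structures that satisfy the assumptions of Sect. 3 with a fixed constant.

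1. The size of covers is governed by the number of criteria whose weights can be varied independently. The upper bound holds for variable structures, and a corresponding lower bound holds for each constant cone with bounded trade-offs (Theorem 1).
2. For ideal-symmetric cones, and for circular cones with other variable axes, a cover can be computed from polynomially many problems with $O(\varepsilon^{-2})$ criteria. This order is optimal (Theorem 3 and Proposition 3).
3. For shortest paths and efficiently represented cones, there is an algorithm whose running time is governed by the same dimension as the size (Theorem 4).
4. For ideal-symmetric cones and arbitrary compact outcome sets, the worst-case size of a smallest cover over all $m$ is $2^{\Theta(1/\varepsilon)}$ (Theorem 2).

Several tools are borrowed. The decomposition of the outcome set uses Maurey's sampling argument (Pisier 1981; for algorithmic uses, see Barman 2018) and an entropy bound of Mendelson and Vershynin (2003). For constant cones, these two already lead to an upper bound of the type in Theorem 1. The ellipsoid method is used as for variational inequalities (Lüthi 1985) and for convex decompositions from approximate oracles (Carr and Vempala 2002). Guessing large elements before randomized rounding is also a known technique (Chekuri et al. 2010).

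Section 2 fixes the terminology, and Sect. 3 states the assumptions and proves the comparison lemma that takes the place of transitivity. The size of covers is characterized in Sect. 4, and their computation is treated in Sect. 5. Section 6 gives applications and counterexamples, and Sect. 7 concludes.

## 2 Terminology and definitions

Let $m\ge2$, let $\mathbb R^m_{\geqq}$ be the Pareto cone, and let $\Omega=\mathbb R^m_{\geqq}\setminus\{0\}$. The unit vectors are denoted by $e^i$, the vector of ones by $\mathbf 1$, and the unit ball of the norm $\|\cdot\|_q$ by $\mathbb B_q$. For an index set $I$, write $e^I=\sum_{i\in I}e^i$ and $y(I)=\sum_{i\in I}y_i$, and let $y_{\min}=\min_i y_i$. All cubes are parallel to the axes, and $0<\varepsilon\le1$ throughout.

**Notation 1** Outcomes are minimized and are measured from a reference point $z$, which is the ideal point or another componentwise lower bound. The problem is trivial if $z$ is feasible, so after translation $z=0$ and the outcome set satisfies $\emptyset\ne Y\subset\Omega$. The set $Y$ is called *integral of range* $U\ge2$ if $Y\subset\{0,1,\dots,U\}^m$.

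**Definition 1** A *domination structure* is a collection $\mathcal D=\{D(v):v\in\Omega\}$ of convex cones. The notation $x\preceq v$ means that $v-x\in D(v)$. An outcome $y\in Y$ is *nondominated* if no $x\in Y\setminus\{y\}$ satisfies $x\preceq y$. The *ideal-symmetric model* of Engau (2008) is given by

$$D(v)=\{d\in\mathbb R^m:\langle d,v\rangle\ge\gamma(v)\,v_{\min}\|d\|_2\},\qquad 0\le\gamma(v)\le1 .$$

As in Engau (2008), the cone is attached to the dominated point. The relation $\preceq$ need not be transitive, and with more criteria the nondominated set can be empty even for simple problems.

*Example 1* Let $Y=\{y\in\Omega:\|y\|_2=1\}$, which for $m=2$ is the frontier in Example 4 of Engau (2008). Let $m\ge4$ and $y\in Y$, and choose $i$ with $y_i=y_{\min}\le\frac12$. Then $\|y-e^i\|_2\ge1$, so

$$\langle y-e^i,y\rangle=\tfrac12\|y-e^i\|_2^2\ge y_{\min}\|y-e^i\|_2 .$$

Hence, every outcome is dominated in the ideal-symmetric model.

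The usual concept of approximation remains meaningful in this situation.

**Definition 2** A vector $x$ *covers* $y\in\Omega$ if $x\preceq(1+\varepsilon)y$. A set $S\subset Y$ is an *$\varepsilon$-cover* of $Y$ if every $y\in Y$ is covered by some $x\in S$.

*Remark 1* For the Pareto cone, these are the $\varepsilon$-Pareto sets of Papadimitriou and Yannakakis (2000). For other constant cones, they are the approximations considered by Vanderpooten et al. (2017) and Herzel et al. (2023). The members of $S$ must be feasible, but need not be nondominated.

The next problem gives access to $Y$ through a few aggregated criteria only.

**Definition 3** Let $A$ be a nonnegative rational matrix with at most $k$ rows, let $b\geqq0$ be a rational vector, and let $\eta>0$ be a tolerance. The *gap problem* is

$$\mathrm{GAP}_k:\ \text{Find }x\in Y\text{ with }Ax\leqq(1+\eta)b,\text{ or assert that no }y\in Y\text{ has }Ay\leqq b .$$

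It is solved by inspecting any $\eta$-Pareto set of the problem with the at most $k$ criteria $Ay$.

**Definition 4** Let $B\subset\mathbb R^m$ be nonempty, compact and convex, and let $\tau>0$. The *shattering dimension* $\dim_\tau B$ is the largest cardinality of an index set $I$ such that the projection of $B$ onto the coordinates in $I$ contains a cube of side $\tau$. The seminorm of $B$ is $\|d\|_B=\max_{g\in B}|\langle g,d\rangle|$.

*Remark 2* This is the fat-shattering dimension of learning theory. Indeed, $I$ is $\tau$-shattered at the level $h$ if, for every $J\subset I$, some $g\in B$ has $g_i\ge h_i+\tau$ on $J$ and $g_i\le h_i$ on $I\setminus J$. By separation, this holds for convex $B$ if and only if the projection contains $h+[0,\tau]^I$. Comparing diameters gives $\dim_\tau\mathbb B_q\le(2/\tau)^q$ for $q<\infty$, whereas $\dim_\tau\mathbb B_\infty=m$ for $\tau\le2$.

## 3 Preference and model assumptions

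The first assumption describes closed convex cones that contain the Pareto cone by the weights that the decision maker considers possible.

**Assumption 1** (*Monotonicity*) For each $v\in\Omega$, there is a nonempty compact set $W(v)\subset\Omega$ with

$$D(v)=\{d:\langle w,d\rangle\ge0\text{ for all }w\in W(v)\}.$$

In particular, if $u$ covers $y$ and $x\leqq u$, then $x$ covers $y$. Moreover, $d\in\operatorname{int}D(v)$ if and only if $\langle w,d\rangle>0$ for all $w\in W(v)$.

**Assumption 2** (*Asymmetry*) There are no $v,v'\in\Omega$ with $v-v'\in\operatorname{int}D(v')$ and $v'-v\in\operatorname{int}D(v)$.

Thus, no two points strictly dominate each other in the sense of Yu (1974). Longer cycles are permitted.

**Assumption 3** (*Bounded indecision*) There are a constant $\Gamma\ge1$, a compact convex set $B\subset[-1,1]^m$, and nominal weights $s(v)\in W(v)$ such that, for all $v\in\Omega$ and $w\in W(v)$,

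$$w\in s(v)+\Gamma s_{\min}(v)B\qquad\text{and}\qquad\Gamma\langle w,v\rangle\ge\langle s(v),v\rangle>0 .$$

The set $B$ describes how the weights may deviate from the nominal weight. The second condition says that a move toward the reference point is an improvement with a uniform margin. The map $s$ may be discontinuous, and the ratios of its components may be unbounded.

**Proposition 1** *Assumptions 1–3 hold in each of the following cases.*

(i) *The ideal-symmetric model, with $s(v)=v$, $\Gamma=4$ and $B=\mathbb B_2$.*

(ii) *Any Bishop-Phelps structure*
$$D(v)=\{d:\langle s(v),d\rangle\ge\gamma(v)s_{\min}(v)\|d\|_{q^*}\}$$
*that satisfies Assumption 2, where $s(v)\in\Omega$, $\langle s(v),v\rangle>0$, $0\le\gamma(v)\le1-1/\Gamma$ and $1/q+1/q^*=1$. Here $B=\mathbb B_q$.*

(iii) *The constant cone $\{d:d_i+\alpha\langle\mathbf 1,d\rangle\ge0\text{ for all }i\}$, where $0<\alpha\le1$, with $\Gamma=1/\alpha$ and $B=\mathbb B_1$.*

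(iv) *Any constant cone with bounded trade-offs, that is, with a compact convex weight set $W\subset[1,\Gamma]^m$. Here $s\in W$ is arbitrary and $B=(W-s)/\Gamma$.*

*Proof* For (i), take $W(v)=v+\gamma(v)v_{\min}\mathbb B_2$. Since $v_{\min}\le\|v\|_2/\sqrt2$, every $w\in W(v)$ has $\langle w,v\rangle\ge\|v\|_2^2/4$. Asymmetry follows from $\langle v',v-v'\rangle+\langle v,v'-v\rangle\le0$.

For (ii), take $W(v)=s(v)+\gamma(v)s_{\min}(v)\mathbb B_q$ and use $s_{\min}(v)\|v\|_1\le\langle s(v),v\rangle$. For (iii), take $s=\mathbf 1$ and let $W$ consist of $\mathbf 1$ and the vectors $\mathbf 1+e^i/\alpha$. For (iv), use that $s_{\min}\ge1$, that $0\in B$, and that $\Gamma w\geqq s$. In the last two cases, asymmetry holds because the nominal weight is constant. □

*Remark 3* For $q=2$ and $s(v)>0$, case (ii) consists of the circular cones of Lemma 1 in Engau (2008) that contain the Pareto cone with a uniform margin. Assumption 2 holds there, for example, if $s$ is constant or is the gradient of a quasiconvex function. The cone in (iii) underlies the modified Tchebycheff scalarization (Kaliszewski 1994).

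**Notation 2** For the rest of the paper, let

$$\beta=\frac{\varepsilon}{10\Gamma^4},\qquad\delta=\frac{\beta}{20},\qquad t=2\Gamma^2\beta,\qquad\hat s(c)=s\big((1+\varepsilon)(1-t)c\big)\quad\text{for }c\in\Omega .$$

Thus, $\delta\le1/200$ and $t\le1/5$. In statements on running times, $\varepsilon$ and $\Gamma$ are fixed rational numbers, and $s$ maps rational points to rational weights in polynomial time.

The following lemma shows that one linear inequality, with a weight that does not depend on $y$, certifies that $y$ is covered.

**Lemma 1** *Let Assumptions 1–3 hold, let $y\in\Omega$, and let $F\subset\Omega$ be a finite set with $\|u-y\|_B\le\beta\|y\|_1$ for all $u\in F$. If some $c\in\operatorname{conv}F$ satisfies*

$$\langle\hat s(c),c\rangle\le(1+\beta)\langle\hat s(c),y\rangle,$$

*then some $u\in F$ covers $y$.*

*Proof* For every $v\in\Omega$, it holds that $s_{\min}(v)\|y\|_1\le\langle s(v),y\rangle$. Assumption 3 therefore gives

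$$|\langle w-s(v),d\rangle|\le\Gamma\mu\,\langle s(v),y\rangle\qquad\text{if }w\in W(v)\text{ and }\|d\|_B\le\mu\|y\|_1. \tag{1}$$

Now let $v=(1+\varepsilon)y$ and $v'=(1+\varepsilon)(1-t)c$, and write $\hat s=\hat s(c)=s(v')$. Then $\langle\hat s,c\rangle>0$ and, thus, $\langle\hat s,y\rangle>0$. By convexity, $\|c-y\|_B\le\beta\|y\|_1$. For every $w\in W(v')$, inequality (1) and Assumption 3 yield

$$\begin{aligned}\langle w,y-c+tc\rangle&\ge(1-\Gamma\beta)\langle\hat s,y\rangle-(1-t/\Gamma)\langle\hat s,c\rangle\\&\ge\big[1-\Gamma\beta-(1-2\Gamma\beta)(1+\beta)\big]\langle\hat s,y\rangle>0 .\end{aligned}$$

Hence, $v-v'\in\operatorname{int}D(v')$. By Assumption 2, some $w^*\in W(v)$ has $\langle w^*,v'-v\rangle\le0$, so

$$\langle w^*,c\rangle\le(1-t)^{-1}\langle w^*,y\rangle\le(1+2t)\langle w^*,y\rangle .$$

Choose $u\in F$ with $\langle w^*,u\rangle\le\langle w^*,c\rangle$. Since $\|y\|_B\le\|y\|_1$, inequality (1) gives $\langle w^*,y\rangle\le2\Gamma\langle s(v),y\rangle$. Applying (1) twice more, every $w\in W(v)$ satisfies

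$$\begin{aligned}\langle w,u-y\rangle&=\langle w^*,u-y\rangle+\langle w-w^*,u-y\rangle\\&\le(4t\Gamma+2\Gamma\beta)\langle s(v),y\rangle\le10\Gamma^4\beta\,\langle w,y\rangle=\varepsilon\langle w,y\rangle .\end{aligned}$$

This shows that $v-u\in D(v)$. □

## 4 Characterization of the size of covers

Covers are constructed separately for parts of $Y$ that are small in the seminorm $\|\cdot\|_B$. Such a part may still contain exponentially many outcomes that are far apart componentwise.

**Definition 5** A *cell* is a possibly empty set $T\subset Y$ together with a *cell routine*. Given a vector $w\geqq0$ and a number $b\ge0$, the routine either correctly asserts that $\langle w,y\rangle>b$ for all $y\in T$, or returns $x\in Y$ and an integer vector $u\geqq x$ with

$$\langle w,u\rangle\le(1+\delta)b\qquad\text{and}\qquad\|u-y\|_B\le\beta\|y\|_1\quad\text{for all }y\in T .$$

The central-cut ellipsoid method is used in the following form (see Grötschel et al. 1988, Theorem 3.2.1). Centers outside $Q$ are cut off by a facet of $Q$.

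**Lemma 2** *Let $Q\subset\mathbb R^m$ be a cube of side $R$, and let $0<r<R$. The ellipsoid method generates points $p^j\in Q$, each of which is answered by an arbitrary vector $g^j\ne0$ before the next one is generated. After $O(m^2\log(mR/r))$ steps, the set*

$$\{p\in Q:\langle g^j,p\rangle\le\langle g^j,p^j\rangle\text{ for all }j\}$$

*contains no cube of side $r$. For rational data, the method runs in polynomial time, and the encoding length of the $p^j$ is polynomial in that of $Q$ and $r$.*

**Proposition 2** *Let Assumptions 1–3 hold, let $Y$ be integral of range $U$, and let $T$ be a cell. There is a procedure that calls the cell routine*

$$O\big(m^4\log(m/\delta)\log(mU/\delta)\big)$$

*times, such that every $y\in T$ is covered by one of the returned outcomes. Apart from these calls, its running time is polynomial in $m$, $\log U$ and the length of the answers.*

*Proof* The procedure consists of two nested applications of Lemma 2.

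*Inner procedure.* Given $p>0$, it produces one of the following:

(a) a vector $w\geqq0$ with $\langle w,y\rangle>\langle w,p\rangle$ for all $y\in T$;

(b) a set $F$ of vectors $u$ returned by the routine, and a point $c'\in\operatorname{conv}F$ with $c'\leqq(1+\delta)^2p$.

Apply Lemma 2 to $[0,2]^m$ with $r=\delta/m$. At a generated point $\pi$, call the routine with $w_i=\pi_i/p_i$ and $b=\langle w,p\rangle=\sum_i\pi_i$. A negative answer gives (a). Otherwise, add the returned vector $u$ to $F$ and put $g_i=1+\delta-u_i/p_i$, so that $\langle g,\pi\rangle\ge0$. If $g=0$, then (b) holds with $c'=u$. If not, answer by $g$.

Suppose that the method ends and no point $c'$ as in (b) exists. By separation, there is $\pi^*\geqq0$ with $\sum_i\pi_i^*=1$ and $\sum_i\pi^*_iu_i/p_i>(1+\delta)^2$ for all $u\in F$. Every $\pi'\in\pi^*+[0,\delta/m]^m$ has $\sum_i\pi'_i\le1+\delta$ and, thus, satisfies $\langle g,\pi'\rangle<0\le\langle g,\pi\rangle$ at every step. This contradicts Lemma 2. Hence, $c'$ exists and is found by linear programming.

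*Outer procedure.* Let $r=\delta^2/(2m)$, apply Lemma 2 to $[r,U+1]^m$, and run the inner procedure at each generated point $p$. In case (a), stop if $w=0$, because then $T$ is empty, and otherwise answer by $-w$.

In case (b), let $Z=\{i:p_i<\delta/m\}$. The vectors in $F$ are integral, so those with a nonzero entry in $Z$ have total coefficient at most $c'(Z)\le2\delta$ in the convex combination $c'$. Deleting them and normalizing gives $c\in\operatorname{conv}F\subset\Omega$ with

$$c(Z)=0\qquad\text{and}\qquad c\leqq\frac{(1+\delta)^2}{1-2\delta}\,p\leqq(1+5\delta)p .$$

Let $g$ be the vector $\hat s(c)$ with the entries in $Z$ replaced by zero. Then $\langle g,c\rangle=\langle\hat s(c),c\rangle>0$, so $g\ne0$. Answer by $g$.

*Correctness.* Suppose that $y\in T$ is covered by no returned outcome $x$. By monotonicity, it is covered by no returned vector $u$. It suffices to show that every $p'\in y+[r,2r]^m$ satisfies all cuts of the outer procedure, because this contradicts Lemma 2.

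In case (a), $\langle w,p'\rangle\ge\langle w,y\rangle>\langle w,p\rangle$. In case (b), Lemma 1 implies that

$$\langle g,y\rangle\le\langle\hat s(c),y\rangle<\frac{\langle g,c\rangle}{1+\beta}\le\frac{1+5\delta}{1+20\delta}\langle g,p\rangle\le(1-\delta)\langle g,p\rangle .$$

Since $p_i\ge\delta/m$ whenever $g_i>0$, it also holds that

$$\langle g,p'-y\rangle\le2r\|g\|_1\le\frac{2rm}{\delta}\langle g,p\rangle=\delta\langle g,p\rangle .$$

Adding these two inequalities gives $\langle g,p'\rangle\le\langle g,p\rangle$. The number of calls is the product of the two bounds from Lemma 2. □

It remains to write $Y$ as a union of few cells. The required estimate is a standard consequence of Theorem 1 in Mendelson and Vershynin (2003). Applied to $B$, that theorem provides absolute constants $C_1,c_1>0$ such that, for every probability measure $\nu$ on $\{1,\dots,m\}$ and $0<\tau<1$, the set $B$ has a $\tau$-net in $L_2(\nu)$ with at most $(2/\tau)^{C_1\dim_{c_1\tau}B}$ elements.

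**Lemma 3** *There are absolute constants $C_0,c_0>0$ with the following property. Let $B\subset[-1,1]^m$ be compact and convex, let $0<\tau<1$, and let*

$$k\ge K(\tau):=\big\lceil C_0\,\tau^{-2}\ln(8/\tau)\,(1+\dim_{c_0\tau}B)\big\rceil .$$

*If $\xi^1,\dots,\xi^k$ are independent, finitely supported random vectors with $\|\xi^j\|_1\le R$, then*

$$\mathbb E\,\Big\|\sum_{j}(\xi^j-\mathbb E\xi^j)\Big\|_B\le\tau kR .$$

*Proof* By symmetrization, the expectation is at most $2\,\mathbb E\|\sum_j\zeta_j\xi^j\|_B$, where the $\zeta_j$ are independent random signs. The average over the signs is a convex function of $(\xi^1,\dots,\xi^k)$, so it is largest when each $\xi^j$ has the form $\pm Re^{i_j}$.

Let $\nu$ be the empirical measure of $i_1,\dots,i_k$, and take a $(\tau/4)$-net of $B$ in $L_2(\nu)$ with $M\le(8/\tau)^{C_1\dim_{c_1\tau/4}B}$ elements. The bound for a maximum of $2M$ subgaussian variables gives

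$$\frac1k\,\mathbb E\,\Big\|\sum_j\zeta_je^{i_j}\Big\|_B\le\frac\tau4+\sqrt{\frac{2\ln(2M)}k}.$$

This is at most $\tau/2$ if $k\ge32\tau^{-2}\ln(2M)$. □

**Theorem 1** *Let Assumptions 1–3 hold.*

(i) *Every integral outcome set of range $U$ has an $\varepsilon$-cover with at most $m^{O(K(\delta))}\log^2U$ elements.*

(ii) *If $\mathcal D$ is a constant cone with bounded trade-offs and $B$ is as in Proposition 1 (iv), then there is a set of integer outcomes with entries at most $\lceil\Gamma/\varepsilon\rceil$ for which every $\varepsilon$-cover has at least $\exp\big(\tfrac18\lfloor\tfrac12\dim_{9\varepsilon}B\rfloor\big)$ elements.*

*Proof* (i) Let $k=K(\delta)$. Given $y\in Y$, let $\sigma$ be the power of two with $\sigma\le\|y\|_1<2\sigma$. Let $\xi^1,\dots,\xi^k$ be independent, each equal to $(2\sigma/k)e^i$ with probability $y_i/(2\sigma)$ and equal to $0$ with the remaining probability. Their sum has mean $y$. By Lemma 3, one of its values $a$ satisfies

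$$\sigma\le\|y\|_1<2\sigma\qquad\text{and}\qquad\|y-a\|_B\le2\delta\sigma . \tag{2}$$

There are at most $(1+\log_2(mU))(m+1)^k$ possible pairs $(\sigma,a)$. For each pair, let $T$ be the set of outcomes that satisfy (2). A cell routine for $T$ returns $u=x$ for any $x\in T$ with $\langle w,x\rangle\le b$, and answers negatively if there is none. It is valid because $\|x-y\|_B\le4\delta\sigma\le\beta\|y\|_1$ for all $x,y\in T$. The claim follows from Proposition 2, since $\log(1/\delta)=O(k)$.

(ii) Let $l=\lfloor\frac12\dim_{9\varepsilon}B\rfloor$, and assume that $l\ge1$. There is a set $I$ of $2l$ indices such that the projection of $W$ contains a cube of side $9\Gamma\varepsilon$ with some center $h\in[1,\Gamma]^I$. Put $M=\Gamma/\varepsilon$ and $a_i=\lceil M/h_i\rceil$, so that

$$M\le h_ia_i\le(1+\varepsilon)M\qquad\text{and}\qquad a_i\ge M/\Gamma .$$

Split $I$ into $l$ pairs. Let $Y$ consist of the $2^l$ vectors $\sum_{i\in J}a_ie^i$, where $J$ contains one index from each pair.

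Let $x,y\in Y$ differ in $j$ pairs, and choose $w\in W$ with $w_i=h_i+\frac92\Gamma\varepsilon\operatorname{sign}(x_i-y_i)$ for $i\in I$. Then

$$\langle w,x-y\rangle\ge j(9\varepsilon M-\varepsilon M)\qquad\text{and}\qquad\langle w,y\rangle\le2lM .$$

Hence, $x$ covers $y$ only if $j\le l/4$. By Hoeffding's inequality, each $x$ covers at most the fraction $e^{-l/8}$ of $Y$. □

*Remark 4* By Remark 2, covers have polynomial size for fixed $\varepsilon$ and $\Gamma$ in cases (i) and (iii) of Proposition 1, and in case (ii) for fixed $q<\infty$. In contrast, the weight set $[1,2]^m$ requires exponentially many outcomes for small $\varepsilon$. Bounded trade-offs alone are therefore not enough.

For the ideal-symmetric model, the dependence on $m$ and $U$ disappears completely.

**Theorem 2** *In the ideal-symmetric model, every compact set $Y\subset\Omega$ has an $\varepsilon$-cover with at most $1+e^{192/\varepsilon}$ elements. If $\gamma\equiv1$, $\varepsilon\le1/80$ and $m=\lfloor1/(40\varepsilon)\rfloor$, then some compact set with ideal point $0$ requires at least $2^{m-1}$ elements.*

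*Proof* Let $\|\cdot\|=\|\cdot\|_2$. It suffices to consider $\gamma\equiv1$, which gives the smallest cones. These cones are constant along rays. Since $y_{\min}\le\|y\|/\sqrt m\le\frac34\|y\|$, the triangle inequality shows that $x$ covers $y$ if

$$\langle y,y-x\rangle+\tfrac{\varepsilon}{4}\|y\|^2\ge\|y\|\,\|y-x\|/\sqrt m . \tag{3}$$

If $\|x\|\le\|y\|$, then $\langle y,y-x\rangle\ge\frac12\|y-x\|^2$. In that case, (3) holds whenever

$$\|y-x\|\ge2\|y\|/\sqrt m\qquad\text{or}\qquad\|y-x\|\le\varepsilon\sqrt m\,\|y\|/4 . \tag{4}$$

It also holds if $\|y\|\ge6\|x\|$, because $\frac56\ge\frac7{6\sqrt2}$.

Let $x^\circ\in Y$ have minimal norm, and scale $Y$ so that $\|x^\circ\|=1$. Every outcome $y$ that is not covered by $x^\circ$ has $\|y\|<6$ and, thus, $\|y-x^\circ\|<12/\sqrt m$. By the usual volume estimate, this ball is contained in a union of at most

$$\Big(1+\frac{192}{\varepsilon m}\Big)^m\le e^{192/\varepsilon}$$

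closed balls of radius $\varepsilon\sqrt m/8$. In each of them that meets $Y$, select an outcome of minimal norm. By the second condition in (4), it covers all outcomes in that ball.

For the lower bound, let $Y$ consist of the disc $\Delta=\{y:\langle\mathbf 1,y\rangle=m,\ \|y-\mathbf 1\|\le\frac14\}$ and the points $4me^i$. These points make $0$ the ideal point. They cover no $y\in\Delta$, because $\langle y,4me^i\rangle\ge3m>(1+\varepsilon)\|y\|^2$.

For $x,y\in\Delta$, it holds that $\langle y,y-x\rangle=\langle y-\mathbf 1,y-x\rangle\le\frac14\|y-x\|$ and $y_{\min}\ge\frac34$. If $x$ covers $y$, it follows that

$$\tfrac14\|y-x\|+\varepsilon\|y\|^2\ge\tfrac34\|y-x\|-\varepsilon\|y\|^2 .$$

Hence, $\|y-x\|\le4\varepsilon\|y\|^2\le5\varepsilon m\le\frac18$. Comparing $(m-1)$-dimensional volumes shows that at least $2^{m-1}$ outcomes are needed. □

## 5 Computation of covers

The preceding proofs optimize over $Y$ with respect to norms that involve all $m$ criteria, and so they do not yet give efficient algorithms. The next theorem shows that a bounded number of aggregated criteria is sufficient. It applies with $q=2$ to the ideal-symmetric model.

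**Theorem 3** *Let Assumptions 1–3 hold with $B=\mathbb B_q$, where $1\le q<\infty$, and let $k=\lceil\delta^{-q}\rceil$. For every integral outcome set of range $U$, an $\varepsilon$-cover can be computed by solving $m^{O(k)}\log^2U$ instances of $\mathrm{GAP}_{k+1}$ with tolerance $\delta/3$. For fixed $\varepsilon$, $\Gamma$ and $q$, the remaining running time is polynomial in $m$ and $\log U$.*

*Proof* Given $y\in Y$, let $\sigma$ be the power of two with $\sigma\le\|y\|_1<2\sigma$. Put $\theta=2\sigma/k$ and $H=\{i:y_i>\theta\}$. Scan the other indices in increasing order and group them into blocks $I_1,\dots,I_l$, closing a block as soon as its sum exceeds $\theta$. Each block then has sum at most $2\theta$. Since $\|y\|_1<k\theta$, it holds that $|H|+l\le k$.

For $i\in H$, let $a_i$ be the largest number of the form $\lceil\theta(1+j\delta/3)\rceil$, with an integer $0\le j\le3k/\delta$, that does not exceed $y_i$. Then

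$$\|y\|_1\ge\sigma,\qquad a_i\le y_i\le(1+\delta/3)a_i\ \ (i\in H),\qquad y(I_j)\le2\theta\ \ (j\le l). \tag{5}$$

For each $\sigma$, there are at most $(m+1)^{2k}$ choices of $H$ and the blocks, and at most $(4k^2)^{\min\{k,m\}}=m^{O(k)}$ choices of $a$. Enumerate all these choices. For each, let $T$ be the set of outcomes that satisfy (5). The sets $T$ exhaust $Y$, so by Proposition 2 it remains to implement a cell routine by one gap problem.

Given $w$ and $b$, put $b'=b-\sum_{i\in H}w_ia_i$. Every $y\in T$ with $\langle w,y\rangle\le b$ satisfies the at most $k+1$ constraints

$$y_i\le(1+\delta/3)a_i\ \ (i\in H),\qquad y(I_j)\le2\theta\ \ (j\le l),\qquad\sum_{i\notin H}w_iy_i\le b' .$$

If $b'<0$, or if the gap problem asserts that these constraints are infeasible, the routine answers negatively. Otherwise, let $x$ be the returned outcome. Put $u_i=\max\{x_i,a_i\}$ for $i\in H$ and $u_i=x_i$ for $i\notin H$. Since $(1+\delta/3)^2\le1+\delta$,

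$$a_i\le u_i\le(1+\delta)a_i\ \ (i\in H),\qquad u(I_j)\le3\theta\ \ (j\le l),\qquad\langle w,u\rangle\le(1+\delta)b .$$

Now let $y\in T$. The part of $u-y$ on $H$ has $\ell_1$-norm at most $\delta\|y\|_1$. A nonnegative vector that vanishes on $H$ and has block sums at most $\lambda$ is a convex combination of vectors $\lambda e^J$, where $J$ contains at most one index from each block. Its seminorm is therefore at most $\lambda k^{1-1/q}\le\lambda\delta k$. Applying this to the remaining parts of $u$ and $y$ gives

$$\|u-y\|_B\le\delta\|y\|_1+5\theta\delta k\le11\delta\|y\|_1\le\beta\|y\|_1 .\qquad\square$$

Both the exponent of $m$ and the number of criteria in Theorem 3 have the optimal order $\varepsilon^{-q}$. The first statement uses a counting argument that is needed again in Sect. 6.

**Lemma 4** *Let $1\le l<m$ and $Y_l=\{e^I:|I|=l\}$. If $e^J$ does not cover $e^I$ whenever $|J\setminus I|\ge l/2$, then every cover of $Y_l$ has at least $(m/(4l))^{l/2}$ elements.*

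*Proof* A uniformly random set $I$ contains $j$ given indices with probability at most $(l/m)^j$. If $e^J$ covers $e^I$, then $I$ contains one of the at most $2^l$ subsets of $J$ with more than $l/2$ elements. Hence, $e^J$ covers at most the fraction $2^l(l/m)^{l/2}$ of $Y_l$. □

**Proposition 3** *Let $1\le q<\infty$ and $0<\gamma\le1$.*

(i) *For the constant cone with weight set $\mathbf 1+\gamma\mathbb B_q$ and every integer $1\le l<\min\{m,(\gamma/(2\varepsilon))^q\}$, each $\varepsilon$-cover of $Y_l$ has at least $(m/(4l))^{l/2}$ elements.*

(ii) *Let $k+1<(\gamma/\varepsilon)^q$. For the same cone and all sufficiently large $m$, no algorithm that accesses $Y$ only through $\mathrm{GAP}_k$ finds an $\varepsilon$-cover of every integral set of range $m$, however many calls it makes. For $q=2$, this also holds for the ideal-symmetric model with constant parameter $\gamma$.*

*Proof* (i) Let $j=|J\setminus I|\ge l/2$ and $w=\mathbf 1+\gamma j^{-1/q}e^{J\setminus I}$. Then $\langle w,e^I\rangle=l$ and

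$$\langle w,e^J\rangle=l+\gamma j^{1-1/q}\ge l+\tfrac\gamma2\,l^{1-1/q}>(1+\varepsilon)l ,$$

so Lemma 4 applies.

(ii) Let $X$ be the set of nonnegative integer vectors $x$ with at most $k+1$ nonzero entries and $m-k-1\le\|x\|_1\le m$. For a nonnegative matrix $A$ with at most $k$ rows, the polytope $\{u\geqq0:Au=A\mathbf 1,\ \langle\mathbf 1,u\rangle=m\}$ has a vertex with at most $k+1$ nonzero entries. Rounding it down gives $x\in X$ with $Ax\leqq A\mathbf 1$. Hence, every gap problem has an answer that is valid for both $X$ and $X\cup\{\mathbf 1\}$. Both sets have ideal point $0$.

In either model, the weights at $(1+\varepsilon)\mathbf 1$ are $\mathbf 1+\gamma\mathbb B_q$ up to a positive factor. If $x\in X$ has support $J$ and $w=\mathbf 1+\gamma|J|^{-1/q}e^J$, then for large $m$

$$\frac{\langle w,x\rangle}{\langle w,\mathbf 1\rangle}\ge\frac{m-k-1}{m+k+1}\big(1+\gamma(k+1)^{-1/q}\big)>1+\varepsilon .$$

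Thus, every cover of $X\cup\{\mathbf 1\}$ contains $\mathbf 1$, whereas no cover of $X$ does. The algorithm cannot distinguish the two sets. □

For shortest paths, the restriction to the balls $\mathbb B_q$ can be removed.

**Theorem 4** *Let Assumptions 1–3 hold, and let $\|\cdot\|_B$ be computable to any prescribed accuracy in polynomial time. Let $Y\subset\Omega$ be the set of cost vectors of the source-sink paths in a directed graph with nonnegative integer arc cost vectors and encoding length $N$. Given an integer $k\ge K(\delta^2)$, an $\varepsilon$-cover of $Y$ can be computed in time $N^{O(k)}$.*

*Proof* Let $n$ be the number of nodes, and call the $\ell_1$-norm of a cost vector its *length*. As in Theorem 1, the cost vector $y$ of any path satisfies (2) for one of $N^{O(k)}$ explicit pairs $(\sigma,a)$. Put $\theta=2\sigma/k$. Traverse the path, and mark an arc whenever the length accumulated since the previous mark, including this arc, exceeds $\theta$. Fewer than $k$ arcs are marked. Removing them leaves at most $k$ possibly empty segments, each of length at most $\theta$.

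Enumerate $\sigma$, $a$ and the sequence of marked arcs, and let $T$ be the set of outcomes that arise with these data. This gives $N^{O(k)}$ sets that exhaust $Y$. It remains to construct a cell routine.

Round each arc length down to a multiple of $\theta/n$. Let $Y^j$ be the set of cost vectors of all walks that join the endpoints of the $j$th segment, have at most $n$ arcs, and have rounded length at most $\theta$. These walks include every possible $j$th segment, and they have true length at most $2\theta$. They correspond to the source-sink paths of an acyclic network whose nodes record the current node, the number of arcs and the rounded length. Hence, $\operatorname{conv}Y^j$ is a linear image of a flow polytope of polynomial size. If $y^0$ is the total cost of the marked arcs, then

$$T\subset P:=y^0+\sum_j\operatorname{conv}Y^j .$$

Given $w$ and $b$, minimize $\|p-a\|_B$ approximately over all $p\in P$ with $\langle w,p\rangle\le b$. This is the minimization of a convex function over an explicit rational polytope of flows (Grötschel et al. 1988, Sect. 4.3). In polynomial time, one either finds a feasible $p$ with $\|p-a\|_B\le3\delta\sigma$, or concludes that no feasible point has $\|p-a\|_B\le2\delta\sigma$. In the second case, the routine answers negatively.

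In the first case, decompose each of the flows that define $p$ into polynomially many paths. Choose one walk for each segment independently according to these decompositions. Together with the marked arcs, this gives a source-sink walk whose cost vector $u$ has mean $p$. Lemma 3, with $R=2\theta$ and zero vectors added if there are fewer than $k$ segments, gives $\mathbb E\|u-p\|_B\le4\delta^2\sigma$. By Markov's inequality,

$$\Pr\big[\|u-p\|_B>5\delta\sigma\big]\le\frac{4\delta}5<\frac\delta{1+\delta}\le\Pr\big[\langle w,u\rangle\le(1+\delta)b\big].$$

Enumerating the $N^{O(k)}$ combinations, with approximate evaluation of the seminorm, therefore finds $u$ with $\langle w,u\rangle\le(1+\delta)b$ and $\|u-p\|_B\le6\delta\sigma$. Deleting cycles from its walk gives a path with cost vector $x\leqq u$. Finally, every $y\in T$ satisfies

$$\|u-y\|_B\le(6+3+2)\delta\sigma\le\beta\|y\|_1 ,$$

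so Proposition 2 applies. □

For constant cones with bounded trade-offs, this gives a characterization that needs no complexity assumption.

**Corollary 1** *Fix $\Gamma$. For each $m$, let a constant cone be given by a compact convex set $W_m\subset[1,\Gamma]^m$, such that a rational nominal weight and the associated seminorm are computable as above, uniformly in $m$. The following are equivalent.*

(i) *For each $\tau>0$, the dimension $\dim_\tau W_m$ is bounded by a polynomial in $\log m$.*

(ii) *For each $\varepsilon$, all integral outcome sets have $\varepsilon$-covers of size quasi-polynomial in $m$ and $\log U$.*

(iii) *For each $\varepsilon$, an $\varepsilon$-cover for the shortest path problem can be computed in quasi-polynomial time.*

*Proof* Theorem 1 (i) and Theorem 4 show that (i) implies (ii) and (iii). The outcome set in Theorem 1 (ii) is that of a chain of $l$ pairs of parallel arcs, whose encoding length is polynomial in $m$. Its lower bound on the size of the output shows that each of (ii) and (iii) implies (i). □

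## 6 Examples

The first two examples verify that $\mathrm{GAP}_k$ is solvable in polynomial time for fixed $k$ and $\eta$ in the standard applications. Some care is needed when outcomes are measured from the ideal point. The same issue is treated for min-max regret problems by Aissi et al. (2007).

*Example 2* Consider a problem with feasible solutions in $\{0,1\}^n$, linear criteria with nonnegative integer coefficients, and the origin as reference point. Its exact version asks for a solution at which one given linear function takes a given value. If the exact version has a pseudopolynomial algorithm, then $\mathrm{GAP}_k$ is solvable in polynomial time (Papadimitriou and Yannakakis 2000). For shortest paths, their argument is applied to walks, from which cycles are then deleted.

For shortest paths, the ideal point can be used as well. Delete the nodes that cannot be reached from the source. In each criterion, add to the cost of an arc the distance from the source to its tail, and subtract the distance to its head. The new costs are nonnegative integers, and the new cost of a path is its deviation from the ideal point.

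*Example 3* Consider the spanning trees of a graph with $n$ nodes and edge set $E$, with outcomes measured from the ideal point. One row of a gap problem is a constraint $f(\mathcal T)\le b$, where $f$ is a sum of edge costs minus a constant and $f_0=\min f\ge0$. If $\lambda_1<\dots<\lambda_h$ are the distinct edge costs, then

$$f(\mathcal T)=f_0+\sum_{j<h}(\lambda_{j+1}-\lambda_j)\,\mu_j(\mathcal T).$$

Here $\mu_j(\mathcal T)\in\{0,\dots,n\}$ is the number of edges of $\mathcal T$ with cost above $\lambda_j$, minus the same number for a minimum tree.

If $b<f_0$, the constraint is infeasible. If $b=f_0=0$, put $L=0$ and $g_j=1$. Otherwise, put

$$\kappa=\frac{\eta b}{n|E|},\qquad L=\Big\lfloor\frac{b-f_0}\kappa\Big\rfloor,\qquad g_j=\min\Big\{\Big\lfloor\frac{\lambda_{j+1}-\lambda_j}\kappa\Big\rfloor,\,L+1\Big\}.$$

Then $f(\mathcal T)\le b$ implies $\sum_jg_j\mu_j(\mathcal T)\le L$, which in turn implies $f(\mathcal T)\le(1+\eta)b$. Up to a constant, $\sum_jg_j\mu_j$ is a sum of polynomially bounded integer edge costs. The $k$ resulting cost functions can be encoded as the digits of a single one with polynomially bounded values. The pseudopolynomial algorithm for exact spanning trees (Barahona and Pulleyblank 1987) then solves the gap problem.

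Together with Proposition 1 and Theorem 3, these examples give the following result.

**Corollary 2** *Let $\mathcal D$ be the ideal-symmetric model, or let it be as in Proposition 1 (ii) or (iii) with fixed $\Gamma$, fixed $q<\infty$ and polynomial-time nominal weights. For every fixed $\varepsilon$, an $\varepsilon$-cover can be computed in time polynomial in the input length, with the number of criteria part of the input, for*

(i) *shortest paths and spanning trees with nonnegative integer costs, measured from the origin or from the ideal point;*

(ii) *every problem in Example 2 whose exact version has a pseudopolynomial algorithm, measured from the origin.*

The last example shows that three features of the model cannot simply be dropped.

*Example 4* Let $m=16l$, $\varepsilon\le\frac14$ and $Y=Y_l$. Let $y=e^I$ and $x=e^J$ with $j=|J\setminus I|\ge l/2$, and put $v=(1+\varepsilon)y$. In each of the following cases $x$ does not cover $y$, so by Lemma 4 every cover has at least $2^{m/16}$ elements.

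(i) *Asymmetry is dropped.* Let $D(v)$ be the halfspace whose weight is $1$ on the support of $v$ and $2$ elsewhere. Assumptions 1 and 3 hold with $B=\{0\}$, but $\langle s(v),x\rangle=l+j>\langle s(v),v\rangle$.

(ii) *The cones are ideal-symmetric, but need not contain the Pareto cone.* Let $D(v)=\{d:\langle d,v\rangle\ge0.9\|d\|_2\|v\|_2\}$. Since $\|v-x\|_2\ge\sqrt{2j}$, covering would require $\varepsilon+j/l\ge0.9\sqrt{2j/l}$. This fails for all $\frac12\le j/l\le1$.

(iii) *The cone is attached to the dominating point,* as in Yu (1974). In the ideal-symmetric model, $v-x\in D(x)$ would require $\langle x,v-x\rangle=(1+\varepsilon)(l-j)-l\ge0$, which is false.

Case (iii) and Theorem 2 show that the two notions of dominance distinguished in Remark 3 of Engau (2008) differ exponentially in the size of their covers, although the cones are the same.

## 7 Conclusion

This paper shows that incomplete preference information can remove the exponential dependence of multicriteria approximation on the number of criteria. Under monotonicity, asymmetry and bounded indecision, the size of covers for integer outcomes is controlled by the shattering dimension of the admissible weight deviations. For constant cones with bounded trade-offs, this dimension also gives a lower bound. For the ideal-symmetric model, $\Theta(\varepsilon^{-2})$ aggregated criteria are necessary and sufficient in the worst case to compute a cover through gap problems. Covers with $2^{O(1/\varepsilon)}$ elements always exist in that model, although the algorithms only guarantee polynomial size.

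The constants have not been optimized, and the algorithms are not proposed for practical use. Three questions remain open. First, the two bounds in Theorem 1 evaluate the dimension at different scales and differ in their dependence on $\varepsilon$. Second, it is not known whether Theorem 4 extends to spanning trees for arbitrary sets $B$. Third, the lower bounds do not exclude a running time of the form $f(\varepsilon)N^{O(1)}$ for particular problems in the ideal-symmetric model.
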